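# Matching bounds on the convergence exponent of damping-based mirror descent for games with a monotone complementary problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, the best dimension-free last-iterate convergence exponent of the damping-based mirror descent of Chen, Cao, Johansson, and Hong. We assume affine coupling constraints, the existence of a stationary point, and a Lipschitz pseudo-gradient that is monotone, with modulus $\kappa\in(0,1]$ in the actions only. The generating functions are smooth and strongly convex, and their gradients differ from the identity by an $\varepsilon$-Lipschitz map, $\varepsilon\in[0,1]$. With the other regularity constants fixed, the worst-case action error at time $T$ is $T^{-\Theta(\kappa/(\kappa+\varepsilon))}$. The exponent equals $1/2$ for Euclidean generating functions, but for every fixed $\varepsilon>0$ it vanishes linearly in $\kappa$. The lower bound uses, for each $T$, a two-player game whose dimension is logarithmic in $T$.**

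## I. Introduction

Equilibrium seeking is a basic task in multi-agent systems, and every seeking dynamics must be stopped at a finite time. This paper asks how accurate the actions are at that time. We consider the games of Chen, Cao, Johansson, and Hong [1], where player $i$ minimizes

$$J_i(x_i,x_{-i})=\Psi_i(\Lambda_i(x_i,x_{-i})),$$

with $\Lambda_i$ quadratic in $x_i$ and $\Psi_i$ convex. Such payoffs may be non-convex, and they arise in sensor localization and robust training [2].

In [1], canonical duality turns the game into a complementary problem, which is solved by continuous-time mirror descent (MD) with Bregman damping. The convergence proof uses a pseudo-gradient that is monotone, and strongly so only in the actions. It gives no rate. The damping comes from [3], where an $O(1/T)$ bound is proved for time averages in convex optimization. An exponential rate is reported in [2] for games without coupling constraints. Our examples show that no such rate is uniform over the class studied here.

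Last-iterate rates are known in neighboring settings. MD converges exponentially to interior equilibria under relative strong monotonicity in all variables [4], and local rates are given in [5], [6]. Euclidean extragradient and optimistic methods have the uniform rate $T^{-1/2}$ on monotone problems [7], [8]. Optimistic multiplicative weights and related methods have no uniform last-iterate rate, because their dual variables accumulate near the boundary [9]; see also [10]. Bregman damping keeps the dual variables bounded, so one might expect it to restore the Euclidean exponent.

We show that it guarantees a polynomial rate, but not the Euclidean exponent. Under Assumptions 1 and 2 below, with action modulus $\kappa\le1$ and distortion $\varepsilon\le 1$ from the Euclidean geometry, we obtain three results.

- For each $T$ we construct a game and generating functions whose error at time $T$ is at least of order $T^{-C\kappa/(\kappa+\varepsilon)}$. The trajectory stays in the interior (Theorem 1).
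- We prove a dimension-free upper bound of order $T^{-c\kappa/(\kappa+\varepsilon)}$, allowing active local constraints and affine coupling constraints (Theorem 2).
- The worst-case exponent tends to $1/2$ as $\varepsilon/\kappa\to0$ and to $0$ as $\varepsilon/\kappa\to\infty$ (Corollary 1).

Section II formulates the game, and Section III describes the dynamics. Section IV constructs the slow games. Section V proves the matching rate, and Section VI concludes.

## II. Game formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\Omega_i\subset\mathbb R^n$. The profile $x\in\Omega=\prod_i\Omega_i$ is subject to $g(x)\le0$ and $h(x)=0$, where we take $g$ and $h$ affine. Each component of $\Lambda_i:\Omega\to\Theta_i$ has a constant Hessian in $x_i$, and $\nabla\Psi_i:\Theta_i\to\Theta_i^*$ is a bijection. Following [1], for a parameter $\kappa_x>0$ let

$$\Gamma_i=\sigma_i^T\Lambda_i(x)-\Psi_i^*(\sigma_i)+\alpha g(x)+\beta h(x),$$

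$$\mathscr E_i^+=\Big\{\sigma_i\in\Theta_i^*:\ \sum\nolimits_k[\sigma_i]_k\nabla^2_{x_i}\Lambda_{i,k}\succeq\kappa_xI\Big\}.$$

We take $\mathscr E_i^+$ nonempty, compact, and convex, and the convex conjugate $\Psi_i^*$ continuously differentiable.

Write $u=(\sigma,\alpha,\beta)\in U=\prod_i\mathscr E_i^+\times\mathbb R_+\times\mathbb R$ and $z=(x,u)\in Z=\Omega\times U$. Let $\Phi(u)=\sum_i\Psi_i^*(\sigma_i)$ and $G=(\Lambda_1,\dots,\Lambda_N,g,h)$. With the signs used by Algorithm 1 of [1], the pseudo-gradient is

$$F=(F_x,F_u),\qquad F_x=\mathrm{col}\{\nabla_{x_i}\Gamma_i\}_{i=1}^N,\qquad F_u=\nabla\Phi(u)-G(x). \tag{1}$$

A point $z^\diamond\in Z$ is *stationary* if $-F(z^\diamond)$ lies in the normal cone $\mathcal N_Z(z^\diamond)$. If also $\sigma_i^\diamond=\nabla\Psi_i(\Lambda_i(x^\diamond))$ for all $i$, then $x^\diamond$ is a global generalized Nash equilibrium [1, Theorem 1].

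*Assumption 1:* A stationary point exists, $F$ is $\ell$-Lipschitz on $Z$, and for some $\kappa\in(0,1]$,

$$\langle F(z)-F(z'),z-z'\rangle\ge\kappa\|x-x'\|^2\qquad\forall z,z'\in Z. \tag{2}$$

*Remark 1:* Inequality (2) is the property used in [1, (15)–(16)]. We assume it because it does not follow from $\mathscr E_i^+\neq\emptyset$. For instance, with $\Lambda_i=x_i^2/2+2x_1x_2$ and $\sigma_1=\sigma_2=1$, each $\Gamma_i$ is strongly convex in $x_i$, but the $x$-Jacobian of $F_x$ is indefinite.

## III. Damping-based mirror descent

Given generating functions $\phi_i$ on $\Omega_i$ and $\varphi_i$ on $\mathscr E_i^+$, put

$$\phi(z)=\sum_i\big(\phi_i(x_i)+\varphi_i(\sigma_i)\big)+\tfrac12(\alpha^2+\beta^2),\qquad\phi^*(y)=\max_{z\in Z}\{\langle y,z\rangle-\phi(z)\}.$$

In stacked form, Algorithm 1 of [1] reads

$$\dot y=-F(z)+\nabla\phi(z)-y,\qquad z=\nabla\phi^*(y). \tag{3}$$

*Assumption 2:* On $Z$, the function $\phi$ is $1/\ell$-strongly convex, $\nabla\phi$ is $\ell$-Lipschitz, and $z\mapsto\nabla\phi(z)-z$ is $\varepsilon$-Lipschitz.

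Any smooth, strongly convex generating functions satisfy this for suitable $\ell\ge1$ and $\varepsilon\ge0$. The Euclidean choice has $\varepsilon=0$. Since $\nabla\phi^*$ is $\ell$-Lipschitz, (3) has unique global solutions.

Let $y^\diamond=\nabla\phi(z^\diamond)-F(z^\diamond)$ and $D=\|y(0)-y^\diamond\|$. Let $W(T)$ be the supremum of $\|x(T)-x^\diamond\|/D$ over all instances, of any dimension, with $D>0$ and given parameters $(\kappa,\varepsilon,\ell)$. The *worst-case exponent* is

$$\gamma^*=\liminf_{T\to\infty}\frac{-\ln W(T)}{\ln T}.$$

## IV. Slowly converging games

In this section, $c$, $C$, and the constants in $O(\cdot)$ are absolute.

We store the initial error in slowly rotating dual modes, which barely affect the actions. A small nonlinearity in the mirror map then moves it to faster modes. Doubling the frequency takes about $1/\varepsilon$ rotations, and each rotation dissipates a fraction of order $\kappa$.

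The idea draws on the Hamiltonian view of learning in games [11] and on energy cascades in dispersive equations [12]. As in performance estimation [13], we prescribe the trajectory first and then interpolate a function. We use the following consequence of Wells' theorem.

*Lemma 1:* Let $\eta:X\to\mathbb R$ and $e:X\to\mathbb R^n$ be given on a closed set $X\subset\mathbb R^n$, and let $K>0$. Suppose that for all $a,b\in X$,

$$\|e(a)-e(b)\|\le K\|a-b\|,\qquad\big|\eta(a)-\eta(b)-\tfrac12\langle e(a)+e(b),a-b\rangle\big|\le K\|a-b\|^2. \tag{4}$$

Then some $Q:\mathbb R^n\to\mathbb R$ with $5K$-Lipschitz gradient satisfies $Q=\eta$ and $\nabla Q=e$ on $X$.

*Proof.* By [14] (see also [15]), an extension with $L$-Lipschitz gradient exists if, for all $a,b\in X$,

$$\eta(a)-\eta(b)-\tfrac12\langle e(a)+e(b),a-b\rangle\le\tfrac L4\|a-b\|^2-\tfrac1{4L}\|e(a)-e(b)\|^2.$$

By (4), this holds with $L=5K$. $\square$

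*Lemma 2:* There is an absolute constant $\delta_0>0$ such that, for $0<k\le\delta\le\delta_0$ and $T>0$, there exist

- a dimension $n\le C\delta^{-1}\ln(2+T)$;
- a skew-symmetric matrix $S$ and a diagonal matrix $B$, both of norm at most one;
- a function $Q$ with $\nabla Q(0)=0$ and $C\delta$-Lipschitz gradient;

for which the system

$$\dot\xi=-(kI+S)\xi-B\zeta,\qquad\dot\nu=B\xi,\qquad\zeta=\nu+\nabla Q(\nu) \tag{5}$$

has a solution on $[0,T]$ with $\|\xi\|,\|\nu\|,\|\zeta\|\le\frac12$ and $\|\xi(T)\|\ge c\sqrt\delta\,(1+T)^{-2k/\delta}$.

*Proof.* (i) We first define the trajectory. Fix a smooth real function $f$ supported in $[1,2]$ with $\int f^2\,dr/r=1$, and let $\bar r=\int f^2\,dr\in[1,2]$. Put

$$\tau_0=\delta^{-2},\quad\tau_1=\tau_0+T,\quad\tau=\tau_1-t,\quad\gamma=\bar rk/\delta\le2,\quad a(\tau)=(\tau/\tau_1)^\gamma.$$

Primes denote derivatives in $\tau\in[\tau_0,\tau_1]$. Let $\mu=c_0\delta$, where the absolute constant $c_0\le1$ is fixed in step (iii). Let $\omega_j$ range over the integer powers of $\exp(\mu)$ that lie in $[1/(\delta\tau_1),2\delta]$. There are at most $C\delta^{-1}\ln(2+T)$ of them.

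Use one complex coordinate for each $\omega_j$, with the real inner product. Let $S$ be multiplication by $\mathrm i$, let $B=\mathrm{diag}(\sqrt{\omega_j})$, and set

$$\nu_j=A_j\exp(-\mathrm i\omega_j\tau),\qquad A_j=\sqrt\mu\,a(\tau)f(r_j),\qquad r_j=\delta\omega_j\tau.$$

The two differential equations in (5) hold if we define

$$\xi_j=-\nu_j'/\sqrt{\omega_j},\qquad\zeta_j=\big((k+\mathrm i)\nu_j'-\nu_j''\big)/\omega_j. \tag{6}$$

It remains to realize $e=\zeta-\nu$ as $\nabla Q(\nu)$. We have

$$e_j=\big(\mathrm iA_j'\exp(-\mathrm i\omega_j\tau)+k\nu_j'-\nu_j''\big)/\omega_j.$$

At each $\tau$, only $O(1/\mu)$ indices have $r_j\in[1,2]$. For these indices and $0\le m\le3$,

$$|A_j^{(m)}|\le C\sqrt\mu\,a\tau^{-m},\qquad|\nu_j^{(m)}|\le C\sqrt\mu\,a(\delta\tau)^{-m}.$$

Since $k\le\delta$ and $1/(\delta\tau)\le\delta$, it follows that

$$\|\nu'\|\le Ca/(\delta\tau),\qquad\|e\|\le C\delta a,\qquad\|e'\|\le Ca/\tau. \tag{7}$$

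(ii) Next we assign the values of $Q$. For every $C^1$ function $\chi$ supported in $[1,2]$, comparison with a Riemann sum in $\ln r$ gives

$$\Big|\mu\sum_j\chi(r_j)-\int\chi\,\frac{dr}r\Big|\le\mu\int\Big|\frac{d\chi}{dr}\Big|\,dr. \tag{8}$$

Apply this to $f^2$ and $rf^2$, and use $|\xi_j|^2=\omega_jA_j^2+(A_j')^2/\omega_j$. We get

$$\|\nu\|^2=a^2(1+O(\delta)),\qquad\|\xi\|^2=\frac{\bar ra^2}{\delta\tau}(1+O(\delta))\le C\delta a^2. \tag{9}$$

Define

$$\eta(\tau)=\tfrac12a(\tau_0)^2+k\int_{\tau_0}^\tau\|\xi\|^2-\tfrac12\|\xi\|^2-\tfrac12\|\nu\|^2.$$

By (6), $\langle\zeta,\nu'\rangle=k\|\xi\|^2-\frac12(\|\xi\|^2)'$. By (9) and the choice of $\gamma$, $k\|\xi\|^2=(a^2/2)'(1+O(\delta))$. Therefore

$$\eta'=\langle e,\nu'\rangle,\qquad|\eta|\le C\delta a^2. \tag{10}$$

(iii) We show that the curve $\nu$ does not return close to itself. Take $\tilde\tau<\tau$ in $[\tau_0,\tau_1]$, and write $\tilde\tau=(1-\delta s)\tau$ with $0<s<1/\delta$. Evaluate $a$ and $r_j$ at $\tau$. Since the $A_j$ are real,

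$$|\nu_j(\tau)-\nu_j(\tilde\tau)|\ge|A_j(\tau)\sin(r_js)|.$$

The integral $\int f^2\sin^2(rs)\,dr/r$ is positive and continuous for $s>0$. It has order $s^2$ near zero and tends to $1/2$ at infinity. Hence it is at least $c\min\{1,s^2\}$.

For this integrand, the error in (8) is at most $C\mu(1+s)\min\{1,s^2\}\le Cc_0\min\{1,s^2\}$. Taking $c_0$ small yields

$$\|\nu(\tau)-\nu(\tilde\tau)\|\ge ca\min\{1,s\}. \tag{11}$$

(iv) Now we interpolate. For the points $\nu(\tau)$ and $\nu(\tilde\tau)$, the two left-hand sides in (4) are at most

$$C\delta a\min\{1,s\}\qquad\text{and}\qquad C\delta a^2\min\{1,s^2\}.$$

For $s\le1$, this follows by integrating (7) and $\eta'=\langle e,\nu'\rangle$ over $[\tilde\tau,\tau]\subset[\tau/2,\tau]$, an interval of length $\delta s\tau$. For $s\ge1$, it follows from the bounds on $\|e\|$, $\|\nu\|$, and $|\eta|$, because $a$ is increasing.

By (11), condition (4) holds on the curve with $K=C\delta$. It still holds after adding the origin with $\eta=0$ and $e=0$, since $\|\nu\|\ge ca$. Lemma 1 provides $Q$.

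At $t=T$ we have $\tau=\tau_0$, so (9) gives $\|\xi\|\ge c\sqrt\delta\,(1+\delta^2T)^{-\gamma}$. Finally, multiply the solution by a small absolute constant $c'$ and replace $Q$ by $c'^2Q(\cdot/c')$. This makes all three norms at most $1/2$ and preserves the Lipschitz constant of $\nabla Q$. $\square$

We now embed (5) in a game of the form in Section II.

*Theorem 1:* Let $\kappa\in(0,1]$, $\varepsilon\in[0,1]$, and $T>0$. There is a two-player instance satisfying Assumptions 1 and 2 with $\ell=5$, $0<D\le1$, and $n\le C(\kappa+\varepsilon)^{-1}\ln(2+T)$, in which $x^\diamond$ is a global Nash equilibrium and

$$\|x(T)-x^\diamond\|\ge c\sqrt{\kappa+\varepsilon}\;(1+T)^{-C\kappa/(\kappa+\varepsilon)}. \tag{12}$$

There is also an instance with the same parameters and Euclidean generating functions for which $\|x(T)-x^\diamond\|\ge c(1+T)^{-1/2}$.

*Proof.* (i) We select a solution of (5) with $k=2\kappa$. A Euclidean one is always available. Take $n=1$, $S=0$, $Q=0$, and

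$$m=\frac k{2+kT},\qquad B=\sqrt{m(k-m)},\qquad\nu=\tfrac12\exp(-mt),\qquad\xi=-\frac{m\nu}B.$$

Then $B\le1$ and $|\xi|=\nu/\sqrt{1+kT}$, so $|\xi(T)|\ge c(1+T)^{-1/2}$.

Let $\delta=c_1\varepsilon$, with $c_1\le\delta_0$ so small that the Lipschitz bound in Lemma 2 is at most $\varepsilon/2$. If $k\le\delta$, use the solution from Lemma 2. Otherwise $\kappa/(\kappa+\varepsilon)\ge c$, and we use the Euclidean solution. In both cases $\|\xi(T)\|$ satisfies the bound in (12).

(ii) We define the game. Let $\Omega_1=\Omega_2$ be the unit ball and let $g=h=0$. The multipliers start and remain at zero, so we omit them. Put

$$q_1(x)=-q_2(x)=\kappa(\|x_1\|^2-\|x_2\|^2)+x_1^TSx_2,$$

so that $|q_i|\le2$. For $\theta\in(0,\frac12]$ and $\rho\in(0,1]$, let $\psi$ be the conjugate of

$$\psi^*(\zeta)=\tfrac\rho2\|\zeta\|^2+\tfrac13\max\{\|\zeta\|-1,0\}^3.$$

Define

$$\Lambda_i(x)=(\theta q_i(x),Bx_i),\qquad\Psi_i(b_0,b)=\tfrac12(b_0+1/\theta)^2+\psi(b),$$

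with $\Theta_i=[-2\theta,2\theta]\times\{\|b\|\le1+2\rho\}$. The function $\Psi_i$ is $C^2$ and strictly convex, and

$$\Theta_i^*=\{\sigma_i=(1/\theta+s_i,\zeta_i):\ |s_i|\le2\theta,\ \|\zeta_i\|\le2\}.$$

On this set $\nabla_{x_i}^2\Gamma_i=2\kappa(1+\theta s_i)I\succeq\kappa I$. Thus $\mathscr E_i^+=\Theta_i^*$ for $\kappa_x=\kappa$. The components of $F$ are

$$F_{x_i}=(1+\theta s_i)(2\kappa x_i+Sx_{3-i})+B\zeta_i,$$

$$F_{s_i}=s_i-\theta q_i(x),\qquad F_{\zeta_i}=\nabla\psi^*(\zeta_i)-Bx_i.$$

Without the terms containing $\theta$, this map is $4$-Lipschitz, and the left-hand side of (2) is at least $2\kappa\|x-x'\|^2+\|s-s'\|^2$. The omitted terms depend only on $(x,s)$, affect only those components, and are $C\theta$-Lipschitz. Choosing $C\theta\le\kappa$ gives (2) and the Lipschitz constant $5$.

The map $F$ vanishes at $(x,s,\zeta)=0$. The duality relation holds there, so $x^\diamond=0$ is a global Nash equilibrium.

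(iii) We choose the generating functions. Let $H=\frac12\|\cdot\|^2+Q$, and take

$$\phi_i=\tfrac12\|x_i\|^2,\qquad\varphi_i=\tfrac12(1/\theta+s_i)^2+H^*(\zeta_i).$$

Since $\nabla Q$ is $\varepsilon/2$-Lipschitz, $H^*$ is $2/3$-strongly convex with $2$-Lipschitz gradient. Moreover, $\nabla H^*(\zeta)-\zeta=-\nabla Q(\nabla H^*(\zeta))$ is $\varepsilon$-Lipschitz. Hence Assumption 2 holds.

(iv) Consider (3) on the same set $Z$, but with $\rho=0$ in $F$. Give both players the mirror state $(\xi,1/\theta,\nu)$. Then $x_i=\xi$, $s_i=0$, and $\zeta_i=\zeta$. These values are interior, so the damping term $\nabla\phi(z)-y$ vanishes. Also $q_i(\xi,\xi)=0$. Thus (3) reduces to (5), and

$$D^2=2\|\xi(0)\|^2+2\|\nu(0)\|^2\le1.$$

The vector field is Lipschitz, and restoring $\rho>0$ changes it uniformly by $O(\rho)$. By Grönwall's inequality, a small enough $\rho>0$ gives $\|x(T)\|\ge\|\xi(T)\|$. This proves (12). Embedding the Euclidean solution in the same way proves the last assertion. $\square$

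*Remark 2:* These games have payoffs convex in each player's own action and need no coupling constraints. The game and $\varphi_i$ depend on $T$, and the curvature $\rho$ of $\Psi_i^*$ is small, which [1] permits. Since $n=O(\ln T)$ for fixed $\kappa$ and $\varepsilon$, allowing a prefactor polynomial in the dimension cannot overcome the exponent in (12).

## V. Dynamics analysis

In this section, Assumptions 1 and 2 hold, and $c$ and $C$ depend only on $\ell$.

Let $p=y-\nabla\phi(z)\in\mathcal N_Z(z)$, so that $\dot y=-F(z)-p$. Call $(w,v)$ a *reference pair* if $w=(\hat x,\hat u)\in Z$ and $\hat p=v-F(w)\in\mathcal N_Z(w)$. Along the trajectory, define

$$V_w=\phi(w)+\phi^*(y)-\langle y,w\rangle=\big[\phi(w)-\phi(z)-\langle\nabla\phi(z),w-z\rangle\big]+\langle p,z-w\rangle,$$

$$d_{w,v}=\langle-\dot y-v,z-w\rangle=\langle F(z)-F(w),z-w\rangle+\langle p,z-w\rangle+\langle\hat p,w-z\rangle.$$

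The first term of the *dissipation* $d_{w,v}$ is at least $\kappa\|x-\hat x\|^2$. Since $Z=\Omega\times U$, each of the other two splits into a nonnegative $x$-part and a nonnegative $u$-part. We have

$$\dot V_w=-d_{w,v}-\langle v,z-w\rangle,\qquad\tfrac1{2\ell}\|z-w\|^2\le V_w\le\tfrac\ell2\|z-w\|^2+d_{w,v}. \tag{13}$$

Write (3) as $\dot y=\mathcal T(z)-y$, where $\mathcal T=\nabla\phi-F$ is $2\ell$-Lipschitz. For $\tilde z\in Z$ and $t\ge t'$, variation of constants gives

$$\|y(t)-\mathcal T(\tilde z)\|+\|\dot y(t)\|\le Ce^{-(t-t')}\|\dot y(t')\|+C\sup_{[t',t]}\|z-\tilde z\|. \tag{14}$$

As a function of $y$, $V_{z^\diamond}$ has $\ell$-Lipschitz gradient and attains its minimum $0$ at $y^\diamond$. Hence $V_{z^\diamond}(0)\le\ell D^2/2$. Also $\|\dot y(0)\|\le CD$. Applying (13) to $(z^\diamond,0)$ and then (14), we obtain

$$\|z(t)-z^\diamond\|+\|\dot y(t)\|\le CD,\qquad\int_0^\infty\|x-x^\diamond\|^2dt\le\frac{\ell D^2}{2\kappa}. \tag{15}$$

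The operator $F+\mathcal N_Z$ is maximal monotone [16]. We use two standard consequences [17, Proposition 2.2 and Theorem 3.1].

- For every $\tilde z$ and $\lambda>0$, some reference pair satisfies $w+\lambda v=\tilde z$.
- For every reference pair $(w_0,v_0)$, there is a Lipschitz curve $w(\cdot)$ starting at $w_0$ such that, almost everywhere, $(w,-\dot w)$ is a reference pair and $\|\dot w\|\le\|v_0\|$. We call it the *Euclidean flow*.

Fix $T>0$ and $\delta\in(0,1]$ with $\delta\ge\min\{\varepsilon,1\}$. Put

$$\lambda(t)=4+\delta(T-t),\qquad I_s=[s-\lambda(s),s].$$

We say that the trajectory is *$R$-settled at $t$* if some reference pair satisfies

$$\|\dot y(t)\|+\|z(t)-w\|+\lambda(t)\|v\|\le R.$$

The next two lemmas reduce $R$ as $t$ approaches $T$. The first finds a window with little dissipation. It compares (3) with time shifts of the Euclidean flow, in the spirit of Kružkov's doubling of variables [18].

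*Lemma 3:* Suppose the trajectory is $R$-settled at $t_0\in[0,T]$.

(a) Some reference pair satisfies $\|z(T)-w\|\le CR$ and $\|v\|\le R/\lambda(t_0)$.

(b) Let $A,M\ge1$ and $e^{-A-M}\lambda(t_0)\ge4$. Then there are a time $s$ with $I_s\subset[t_0,T]$ and a reference pair such that

$$e^{-A-M}\le\frac{\lambda(s)}{\lambda(t_0)}\le e^{-A},\qquad\|v\|\le\frac R{\lambda(t_0)},\qquad\int_{I_s}d_{w,v}\,dt\le\frac{C\delta R^2}M.$$

*Proof.* Let $(w_0,v_0)$ witness the hypothesis. Let $w(\cdot)$ be the Euclidean flow with $w(t_0)=w_0$, and let $v=-\dot w$. For $\theta\ge0$, denote by $(w_\theta,v_\theta)$ its value at time $t+\theta\lambda(t)$, and put $d_\theta=d_{w_\theta,v_\theta}(t)$. Consider

$$\bar V(t)=\int_0^\infty e^{-\theta}V_{w_\theta}(t)\,d\theta.$$

At $t_0$ we have $\|z-w_\theta\|\le(1+\theta)R$ and $d_\theta\le C(1+\theta)R^2$. So (13) gives $\bar V(t_0)\le CR^2$.

For almost every $(t,\theta)$,

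$$\frac d{dt}V_{w_\theta}=-d_\theta-\langle v_\theta,z-w_\theta\rangle+(1-\delta\theta)\langle y-\nabla\phi(w_\theta),v_\theta\rangle.$$

The vector $y-\nabla\phi(w_\theta)$ differs from $p+z-w_\theta$ by at most $\min\{\varepsilon,\ell+1\}\|z-w_\theta\|\le C\delta\|z-w_\theta\|$. Therefore

$$\frac d{dt}V_{w_\theta}\le-d_\theta+(1-\delta\theta)\langle p,v_\theta\rangle+C\delta(1+\theta)\|v_0\|\|z-w_\theta\|.$$

To handle the middle term, let $\pi(\theta)=\langle p,z-w_\theta\rangle\in[0,d_\theta]$. Then $d\pi/d\theta=\lambda\langle p,v_\theta\rangle$. Integration by parts and $\lambda\ge4$ give

$$\int_0^\infty e^{-\theta}(1-\delta\theta)\langle p,v_\theta\rangle\,d\theta\le\frac1\lambda\int_0^\infty e^{-\theta}(1+\delta-\delta\theta)\pi\,d\theta\le\frac12\int_0^\infty e^{-\theta}d_\theta\,d\theta.$$

By Cauchy–Schwarz and (13),

$$\frac{d\bar V}{dt}\le-\frac12\int_0^\infty e^{-\theta}d_\theta\,d\theta+C\delta\|v_0\|\sqrt{\bar V}.$$

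Since $\delta(T-t_0)\|v_0\|\le R$, we conclude that

$$\sup_{[t_0,T]}\bar V+\int_{t_0}^T\!\!\int_0^\infty e^{-\theta}d_\theta\,d\theta\,dt\le CR^2. \tag{16}$$

The bound on $\bar V(T)$ proves (a).

For (b), let $\Sigma$ be the set of times $s$ with $e^{-A-M}\le\lambda(s)/\lambda(t_0)\le e^{-A}$. For $s\in\Sigma$ and $t\in I_s$, we have $\lambda(s)\le\lambda(t)\le2\lambda(s)<\lambda(t_0)$. Thus $t\in[t_0,T]$, and $s=t+\theta\lambda(t)$ for some $\theta\in[0,1]$. Changing variables in (16) gives

$$\int_\Sigma\Big(\int_{I_s}d_{w(s),v(s)}(t)\,dt\Big)\frac{ds}{\lambda(s)}\le CR^2.$$

Since $\int_\Sigma ds/\lambda(s)=M/\delta$, a suitable $s$ exists. $\square$

The dissipation does not directly control the distance in $u$. The second lemma uses the structure (1) and the damping to show that small dissipation still prevents $u$ from moving far.

*Lemma 4:* Let $I_s\subset[0,T]$, let $\lambda=\lambda(s)$, and let $(w,v)$ be a reference pair. Then the trajectory is $C\eta$-settled at $s$, where

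$$\eta^2=\frac1\kappa\int_{I_s}d_{w,v}\,dt+\lambda^2\|v\|^2+\frac{D^2}{\lambda^4}.$$

*Proof.* Write $d=d_{w,v}$, $\Delta x=x-\hat x$, and $\Delta G=G(x)-G(\hat x)$. Define

$$\tilde\Phi(u)=\Phi(u)-\Phi(\hat u)-\langle G(\hat x)+v_u,u-\hat u\rangle,\qquad E(u)=\langle\nabla\tilde\Phi(u),u-\hat u\rangle.$$

Then $F_u(z)-v_u=\nabla\tilde\Phi(u)-\Delta G$ and $\nabla\tilde\Phi(\hat u)=-\hat p_u$. Convexity gives $0\le\tilde\Phi\le E$ on $U$. Also,

$$E(u)=\langle\nabla\Phi(u)-\nabla\Phi(\hat u),u-\hat u\rangle+\langle\hat p_u,\hat u-u\rangle.$$

(i) We first bound $E$. Let $\bar u=(u+\hat u)/2$. Add the monotonicity inequalities for the pair $(x,\bar u),(\hat x,\hat u)$ and the pair $(x,u),(\hat x,\bar u)$. This yields

$$\tfrac12\langle\nabla\Phi(u)-\nabla\Phi(\hat u),u-\hat u\rangle\le\langle F(z)-F(w),z-w\rangle+\ell\|\Delta x\|^2.$$

Hence, along the trajectory,

$$E(u)+\|\Delta x\|^2\le Cd/\kappa. \tag{17}$$

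(ii) Fix a time $t'$, write $z(t')=(x',u')$, and let $\tilde z=(\hat x,u')$. We claim that

$$\dot V_{\tilde z}\le\frac C\kappa\big(d+d(t')\big)+\|\dot y_x(t')+v_x\|^2+\|v\|\|z-\tilde z\|. \tag{18}$$

We have $\dot V_{\tilde z}=\langle F(z)+p,\tilde z-z\rangle$, while $\langle p,\tilde z-z\rangle\le0$ and $\langle F(z)-v,w-z\rangle\le0$. So

$$\dot V_{\tilde z}-\langle v,\tilde z-z\rangle\le\langle F(z)-v,\tilde z-w\rangle=\langle\nabla\tilde\Phi(u)-\Delta G,u'-\hat u\rangle.$$

By convexity, $\langle\nabla\tilde\Phi(u),u'-\hat u\rangle\le E(u)+E(u')$. Monotonicity for the pair $(\hat x,u'),(x,\hat u)$ and the Lipschitz bound give

$$-\langle\Delta G,u'-\hat u\rangle\le E(u')+\langle F_x(w)-F_x(z(t')),\Delta x\rangle+\ell\big(\|\Delta x\|+\|x'-\hat x\|\big)\|\Delta x\|.$$

Here $F_x(w)-F_x(z(t'))=v_x+\dot y_x(t')-\hat p_x+p_x(t')$. The two normal vectors satisfy

$$\langle-\hat p_x,\Delta x\rangle\le d,\qquad\langle p_x(t'),\Delta x\rangle\le\langle p_x(t'),x'-\hat x\rangle\le d(t').$$

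Together with (17), these bounds prove (18).

(iii) We now choose $t'$. Split $I_s$ into five consecutive intervals $I^1,\dots,I^5$ of equal length. Pick $t_1\in I^1$ with $d(t_1)\le5\kappa\eta^2/\lambda$.

Almost everywhere, strong convexity of $\phi$ gives $\|\dot u\|^2\le\ell\langle\dot y_u,\dot u\rangle$. Also $\langle p_u,\dot u\rangle=0$, because $\langle p_u(t),u(\cdot)\rangle$ is maximal at $t$. Hence

$$\ell^{-1}\|\dot u\|^2\le-\frac d{dt}\tilde\Phi(u)+(\ell\|\Delta x\|+\|v\|)\|\dot u\|.$$

Integrating and using (17), we get $\int_{t_1}^s\|\dot u\|^2\le C\eta^2$.

Let $r=y_x-\mathcal T_x(\hat x,u)$. By (3),

$$\|r+\dot y_x\|\le C\|\Delta x\|,\qquad\|\dot r+r\|\le C(\|\Delta x\|+\|\dot u\|).$$

In particular, $\|r(t_1)\|\le C(D+\eta)$ by (15). Variation of constants and Young's convolution inequality give

$$\int_{I^3}\|r\|^2\le C\eta^2+CD^2e^{-2\lambda/5}\le C\eta^2.$$

We can therefore choose $t'\in I^3$ with

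$$\|\dot y_x(t')\|^2+d(t')/\kappa\le C\eta^2/\lambda.$$

(iv) The points $z(t')$ and $\tilde z$ differ only in their $x$-parts, so $V_{\tilde z}(t')\le Cd(t')/\kappa\le C\eta^2$. Since $\|v\|\le\eta/\lambda$ and $\|z-\tilde z\|^2\le2\ell V_{\tilde z}$, inequality (18) gives

$$\dot V_{\tilde z}\le Cd/\kappa+(C\eta^2+V_{\tilde z})/\lambda.$$

By Grönwall's inequality, $V_{\tilde z}\le C\eta^2$ and $\|z-\tilde z\|\le C\eta$ on $[t',s]$. Then (14) and (15) yield

$$\|y-\mathcal T(\tilde z)\|+\|\dot y\|\le C\eta+CDe^{-\lambda/5}\le C\eta\qquad\text{on }I^5.$$

Finally, take a reference pair with $w^++\lambda v^+=\tilde z$, and let $\varrho=\lambda\|v^+\|$. The inequality $d_{w^+,v^+}\ge0$ reads

$$\langle v^+,z-w^+\rangle\le-\dot V_{\tilde z}-\langle\dot y,\tilde z-w^+\rangle.$$

Integrating over $I^5$ gives $(\varrho^2-C\eta\varrho)/5\le C\eta^2+C\eta\varrho$, so $\varrho\le C\eta$. The pair $(w^+,v^+)$ shows that the trajectory is $C\eta$-settled at $s$. $\square$

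*Theorem 2:* Under Assumptions 1 and 2, every solution of (3) satisfies, for all $T>0$,

$$\|x(T)-x^\diamond\|\le\frac{CD}{\sqrt\kappa}\,(1+\kappa T)^{-c\kappa/(\kappa+\varepsilon)}. \tag{19}$$

Moreover, for each $b_0\in(0,\frac12)$ there are $c',C'>0$, depending only on $b_0$ and $\ell$, such that $\varepsilon\le c'\kappa$ implies

$$\|x(T)-x^\diamond\|\le\frac{C'D}{\sqrt\kappa}\,(1+\kappa T)^{-b_0}. \tag{20}$$

*Proof.* (i) Let $A,M\ge1$ satisfy $\delta\le e^{-2A}\kappa M$. Suppose the trajectory is $R$-settled at $t$ and $e^{-A-M}\lambda(t)\ge4$. By Lemmas 3(b) and 4, it is $R'$-settled at some $s\le T$, where

$$\lambda(s)\ge e^{-A-M}\lambda(t),\qquad R'=C_1\big(e^{-A}R+D\lambda(s)^{-2}\big). \tag{21}$$

The constant $C_1\ge2$ depends only on $\ell$. Assume $A>\ln(2C_1)$, and put

$$\lambda_0=4+\delta T,\qquad b=\frac{A-\ln(2C_1)}{2(A+M)},\qquad K=\Big\lfloor\frac{\ln\lambda_0}{2(A+M)}\Big\rfloor.$$

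We claim that

$$\|x(T)-x^\diamond\|\le Ce^A\kappa^{-1/2}D\lambda_0^{-b}. \tag{22}$$

For $\lambda_0<16$ this follows from (15), so let $\lambda_0\ge16$.

(ii) By (15), the trajectory is $R_0$-settled at $t_0=0$, with $D\le R_0\le CD$. Let $R_j=(2C_1e^{-A})^jR_0$. We show by induction that, for $j\le K$, it is $R_j$-settled at a time $t_j$ with

$$\lambda(t_j)\ge e^{-(A+M)j}\lambda_0\ge\sqrt{\lambda_0}.$$

For $j<K$, (21) applies at $t_j$ and produces $t_{j+1}$. Its last term satisfies

$$D\lambda(t_{j+1})^{-2}\le D/\lambda_0\le e^{-A(j+1)}R_0\le e^{-A}R_j.$$

Thus $R'\le R_{j+1}$, which completes the induction. By the definition of $K$, we have $R_K\le\min\{1,e^A\lambda_0^{-b}\}R_0$.

(iii) Lemma 3(a) at $t_K$ gives a reference pair with $\|z(T)-w\|\le CR_K$ and $\|v\|\le R_K/\sqrt{\lambda_0}$. By (2) and (15),

$$\kappa\|\hat x-x^\diamond\|^2\le\langle v,w-z^\diamond\rangle\le CDR_K/\sqrt{\lambda_0}.$$

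Since $\frac14+\frac b2\ge b$, the triangle inequality proves (22).

(iv) For (19), take $A=2\ln(2C_1)$, $\delta=\min\{1,\kappa+\varepsilon\}$, and $M=e^{2A}\delta/\kappa$. Then $b\ge c\kappa/(\kappa+\varepsilon)$ and $\lambda_0\ge1+\kappa T$.

For (20), take $M=1$, choose $A$ so large that $b\ge b_0$, and let $\delta=e^{-2A}\kappa$. This choice is admissible when $\varepsilon\le e^{-2A}\kappa$, and it gives $\lambda_0\ge e^{-2A}(1+\kappa T)$. $\square$

Theorems 1 and 2 together determine the order of the exponent.

*Corollary 1:* Fix $\ell\ge5$. For $\kappa\in(0,1]$ and $\varepsilon\in[0,1]$,

$$c\,\frac\kappa{\kappa+\varepsilon}\ \le\ \gamma^*\ \le\ \min\Big\{\frac12,\ C\,\frac\kappa{\kappa+\varepsilon}\Big\}.$$

Moreover, $\gamma^*\to1/2$ as $\varepsilon/\kappa\to0$, and $\gamma^*=1/2$ when $\varepsilon=0$.

*Remark 3:* By (15), the time average of $x$ has error at most $D\sqrt{\ell/(2\kappa T)}$ for every admissible generating function. The loss in the exponent is therefore specific to the last iterate and is invisible to ergodic bounds such as that of [3]. Its mechanism also differs from the boundary effect in [9], since our trajectories are interior and the geometry is nearly Euclidean.

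## VI. Conclusion

For Lipschitz complementary problems satisfying (2), with affine coupling constraints and a stationary point, the convergence result of [1] can be strengthened to a dimension-free polynomial rate. For $\kappa,\varepsilon\le1$, the best exponent has order $\kappa/(\kappa+\varepsilon)$. It stays bounded away from zero exactly when $\varepsilon=O(\kappa)$. The sharp constant in the exponent and the best rate in a fixed dimension are not determined here.
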